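# Doubly Exponential Rates for Risk Minimization under a Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang, Zhang, Jin and Yang (2018) study Lipschitz losses, not necessarily convex, whose expectation is convex and satisfies an error bound. For piecewise linear risks they obtain the rates $\widetilde O(d/n)$ and $\widetilde O(1/n)$, and restarted subgradient methods are known to converge linearly. We show that the minimax rate for these problems, and for weak sharp minima in general, is **doubly exponential** in $n$. In every fixed dimension, $\Theta(\log\log(1/\epsilon))$ samples are necessary and sufficient for accuracy $\epsilon$, with no assumption of uniqueness, smoothness or interpolation. Empirical risk minimization and one-pass subgradient methods can both require exponentially more. When the condition number $\kappa$ and the dimension of the optimal set are bounded, the sample complexity is $\Theta(\log\min\{d,1/\epsilon\}+\log\log(1/\epsilon))$. We also determine the dependence on $\kappa$ at both extremes of dimension: the complexity is $\Theta(\kappa^2\log(1/\epsilon))$ in high dimension, and $\Theta(\kappa\log\log(1/\epsilon))$ on the line as $\epsilon\to0$.

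## 1 Introduction

We consider the risk minimization problem
$$\min_{w\in\mathcal W}P(w)\triangleq\mathbb E_z[f(w,z)],\tag{1}$$
where $\mathcal W$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. Write $\mathcal W_*$ for the optimal set, $P_*$ for the optimal value, and $D(w)=\operatorname{dist}(w,\mathcal W_*)$.

**Definition 1** (Liu et al., 2018). Problem (1) satisfies the error bound condition $\mathrm{EBC}(\theta,\alpha)$ if $D(w)^2\le\alpha(P(w)-P_*)^\theta$ for all $w\in\mathcal W$.

For $\theta\le1$, Liu et al. prove rates $\widetilde O((d/n)^{1/(2-\theta)})$ for empirical risk minimization (ERM) and $\widetilde O(n^{-1/(2-\theta)})$ for stochastic approximation (SA). Their setting has two distinctive features: only the expected loss must be convex, and the minimizer need not be unique.

Their piecewise linear problems satisfy the condition with $\theta=2$, which their analysis weakens to $\theta=1$. At $\theta=2$ the exponent $1/(2-\theta)$ is infinite and no longer predicts a rate. We determine how far the results can be improved in this case.

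Let $\kappa$ be the ratio of the Lipschitz constant to the growth constant, and let $k=\dim\mathcal W_*$. The goal is a point with $D(\widehat w)\le\epsilon$.

- **Result I.** Every learner needs $\Omega(\kappa\log\log(1/\epsilon))$ samples, even for piecewise linear losses on an interval. A second construction gives a lower bound of order $\kappa^2\min\{\log_\kappa d,\log(1/\epsilon)\}$ when $d\ge\kappa^3$.

- **Result II.** It suffices to take
$$O\Big(\kappa^2\min\Big\{\log\tfrac1\epsilon,\ \ (k+1)\log\big(d\log\tfrac1\epsilon\big),\ \ d+\log\log\tfrac1\epsilon\Big\}\Big)$$
samples. The second bound is attained by a subgradient method that makes repeated passes over the data.

- **Result III.** On the line, $O(\kappa\log\log(1/\epsilon)+\kappa^2\log\kappa)$ samples suffice. Thus the factor $\kappa$ in Result I is tight there, although estimating the sign of one slope already takes order $\kappa^2$ samples.

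## 2 Related Work

For $\theta<2$, Ramdas and Singh (2013) show that the exponent $1/(2-\theta)$ is optimal for stochastic first-order methods. The case $\theta=2$ is the weak sharp minimum condition of Burke and Ferris (1993). Under it, Xu, Lin and Yang (2017) obtain accuracy $\epsilon$ from $O(\kappa^2\log(1/\epsilon)\log\log(1/\epsilon))$ samples at constant confidence. This is the closest earlier upper bound that we know for general optimal sets. Davis, Drusvyatskiy and Charisopoulos (2019) extend geometric step decay to sharp nonconvex problems.

Chadha, Cheng and Duchi (2021) prove that linear rates are worst-case optimal for a class of interpolation problems. Our bounds are stated at a prescribed confidence and make the dimension explicit. Foster et al. (2019) separate sample complexity from first-order oracle complexity for a different task, that of making a gradient small.

Exact recovery is possible when the individual losses are convex. Shapiro and Homem-de-Mello (2000) prove this for ERM at a sharp minimum. Areces, Duchi and Sommers (2026) obtain a stationarity residual of order $\sqrt{d/n}$, and under weak sharpness a residual below the growth constant implies exact optimality. Result I shows that exact recovery is impossible, at every sample size, when only the expectation is convex.

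Several of our tools come from other areas.

- The first lower bound uses the product estimator of lossy population recovery (Dvir et al., 2012; Polyanskiy et al., 2017).
- Our basic subroutine backtracks as in noisy binary search (Feige et al., 1994).
- Adding noise to permit reuse of data is an idea from adaptive data analysis (Dwork et al., 2015). Our comparison of two samples is related to replicability (Impagliazzo et al., 2022).
- Result III combines probabilistic bisection (Horstein, 1963) with the Hilbert kernel, which also appears in lower bounds for ordered search (Høyer et al., 2002).

## 3 Lower Bounds for Arbitrary Learners

The following assumption is used throughout.

**Assumption 1.** Every $f(\cdot,z)$ is $G$-Lipschitz on $\mathcal W$, the risk $P$ is convex, and
$$P(w)-P_*\ge\mu D(w)\qquad\text{for all }w\in\mathcal W.\tag{2}$$

These are the assumptions of Liu et al. for Lipschitz losses, with $\mathrm{EBC}(2,\mu^{-2})$. The excess risk lies between $\mu D(w)$ and $GD(w)$. We take $\kappa=G/\mu\ge3$ and $0<\epsilon\le1/64$. The letters $c,C$ denote absolute constants.

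A learner knows $\mathcal W,G,\mu$. It observes $n$ independent functions $f(\cdot,z_i)$ in their entirety and has unlimited computation. Let $N_k(d,\kappa,\epsilon)$ be the least $n$ for which some learner achieves $D(\widehat w)\le\epsilon$ with probability at least $3/4$ on every problem with $\dim\mathcal W_*\le k$. Then $N_0\le N_1\le\dots\le N_d$.

### 3.1 Dependence on the accuracy

**Theorem 1 (Result I).** For every $d\ge1$,
$$N_0(d,\kappa,\epsilon)\ \ge\ \frac\kappa6\log_3\Big(\frac13\log_2\frac1\epsilon\Big).$$
The hard problems have piecewise linear losses on an interval, and their risks have the form $\mu|w-x|+\text{const}$.

**Remark.** A sample reveals a random subset of the binary digits of $x$. From this subset we construct a bounded, exactly unbiased estimate of $\operatorname{sign}(w-x)$ for all $w$ at once. The learner must collect about $\log_2(1/\epsilon)$ digits, and the coupon collector effect gives the second logarithm.

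### 3.2 Dependence on the dimension

**Theorem 2 (Result I, continued).**
$$N_0(d,\kappa,\epsilon)\ \ge\ \frac{\kappa^2}4\Big\lfloor\min\Big\{\frac{\log d}{3\log\kappa},\ \log_2\frac1\epsilon-2\Big\}\Big\rfloor.$$
This holds even for convex non-negative losses with $P_*=0$.

## 4 Upper Bounds by Reusing Samples

### 4.1 General dimension

The building block is a one-pass routine $\mathrm{Pass}(y,s;S)$, defined in Appendix C.1. Given a fixed $y\in\mathcal W$ with $D(y)\le s$ and a sample $S$ of size $O(b\kappa^2)$, it returns a point with mean squared distance at most $2^{-b}s^2$ from $\mathcal W_*$.

This guarantee cannot simply be iterated, because the next input would depend on $S$. Algorithm 1 therefore runs the routine on two independent samples. While their outputs agree, a small perturbation hides which sample drove the iteration. Both samples then remain usable.

> **Algorithm 1** (one phase, with parameters $b,\gamma$)
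>
> 1. Draw independent samples $S,S'$, each of size $O(b\kappa^2)$. Choose $y_0\in\mathcal W$. Set $s_j=2^{1-j}$ and $J=\lceil\log_2(2/\epsilon)\rceil$.
> 2. For $j=0,\dots,J-1$:
>    - Compute $a_j=\mathrm{Pass}(y_j,s_j;S)$ and $a_j'=\mathrm{Pass}(y_j,s_j;S')$.
>    - If $\|a_j-a_j'\|>\gamma s_j$, return the pair $(a_j,a_j')$.
>    - Otherwise set $y_{j+1}=\Pi_{\mathcal W}(a_j+\xi_j)$, with $\xi_j$ uniform on the ball $B(0,s_j/4)$.
> 3. Return the point $y_J$.

A returned pair reveals a direction along the optimal set. We restrict the problem to the hyperplane bisecting the pair and start a new phase. This lowers the dimension of the optimal set, so it happens at most $k$ times.

**Theorem 3 (Result II).** Suppose Assumption 1 holds, and let $k=\dim\mathcal W_*$ and $\delta\in(0,1/4]$. Each of the following sample sizes suffices to obtain $D(\widehat w)\le\epsilon$ with probability at least $1-\delta$:

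(i) $\ C\kappa^2\log\dfrac1{\epsilon\delta}$;

(ii) $\ C\kappa^2(k+1)\log\dfrac{d\log(1/\epsilon)}\delta$;

(iii) $\ C\kappa^2\Big(d+\log\dfrac{\log(1/\epsilon)}\delta\Big)$.

**Remark.** The method for (ii) does not need to know $k$, and it evaluates $O(\log(1/\epsilon))$ gradients per sample. The estimator for (iii) uses volume computations, and we make no efficiency claim for it. By (iii), once $n\ge C\kappa^2d$,
$$P(\widehat w)-P_*\le G\exp\big(-e^{cn/\kappa^2}\big)\quad\text{with probability at least }1-e^{-cn/\kappa^2}.\tag{3}$$

Theorems 1–3 immediately give the following.

**Corollary 4.**

(a) For fixed $d$ and $\kappa$, and every $k$, we have $N_k=\Theta(\log\log(1/\epsilon))$.

(b) For fixed $k$ and $\kappa$, uniformly in $d$ and $\epsilon$,
$$N_k=\Theta\big(\log\min\{d,1/\epsilon\}+\log\log(1/\epsilon)\big).$$

(c) If $d\ge\kappa^{3\log_2(1/\epsilon)}$, then $N_k=\Theta(\kappa^2\log(1/\epsilon))$ for every $k$, with absolute constants.

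### 4.2 The condition number on the line

**Theorem 5 (Result III).**
$$N_1(1,\kappa,\epsilon)\le C\big(\kappa\log\log(1/\epsilon)+\kappa^2\log\kappa\big).$$

**Remark.** Together with Theorem 1, this identifies the minimax distance on the line as $\exp(-e^{\Theta(n/\kappa)})$ for $n\ge C\kappa^2\log\kappa$. The estimator keeps weights on candidate minimizers and updates them with the Hilbert transform of each sampled derivative. Up to an additive constant, one sample removes a $\Theta(1/\kappa)$ fraction of the expected code length of the correct candidate.

## 5 Applications

**Piecewise linear problems.** A convex piecewise linear risk on a polytope satisfies (2) for some $\mu>0$ (Burke and Ferris, 1993). This remains true after adding an $\ell_1$ regularizer. The problems in Theorem 1 belong to this class.

**Corollary 6.** For piecewise linear problems with Lipschitz losses, the rate (3) is attainable. Conversely, for every $n$ and every learner, some such problem has
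$$P(\widehat w)-P_*\ge\mu\exp\big(-Ce^{Cn/\kappa}\big)$$
with probability at least $1/4$.

Neither of the two methods analyzed by Liu et al. attains this rate.

**Example 1 (ERM).** This example follows the packing idea of Feldman (2016). Let $d\ge2$, $r=2\epsilon$, and
$$\mathcal W=\{(u,t)\in\mathbb R^{d-1}\times\mathbb R:\ \|u\|\le\tfrac12,\ 0\le t\le\tfrac12\}.$$
Choose $M\ge(4r)^{-(d-1)}$ points $u_j$ of norm at most $1/2$ with pairwise distances at least $2r$. For independent uniform signs $z_j$, put
$$f(w,z)=t+2\sum_{j=1}^Mz_j\big(r-\|w-(u_j,r)\|\big)_+.$$
The bumps are disjoint, so Assumption 1 holds with $P(w)=t$ and $\kappa=3$.

If $n\le(d-1)\log_2(1/(8\epsilon))$, then $M2^{-n}\ge1$. With probability at least $1-1/e$, some $z_j$ equals $-1$ in every sample, and the empirical risk at $(u_j,r)$ is $-r$. The empirical risk is everywhere at least $t-2(r-|t-r|)_+$, which exceeds $-r$ unless $t=r$. On this event, *every* empirical minimizer has $D(\widehat w)=2\epsilon$.

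Thus ERM needs $\Omega(d\log(1/\epsilon))$ samples, while $O(d+\log\log(1/\epsilon))$ suffice.

**Example 2 (SA).** The classical bisection bound applies to one-pass subgradient methods. Take $f(w,z)=|w-x|$, with $x$ fixed after being drawn uniformly from $[-1,1]$. Given its internal randomness, a method that sees $n$ subgradients in $\{\pm1\}$ has at most $2^n$ possible outputs. It succeeds with probability at most $2^n\epsilon$.

## 6 Conclusion

Under a sharp error bound, the minimax rate for Lipschitz losses with a convex expectation is doubly exponential in every fixed dimension. Two gaps remain. For optimal sets of large dimension, the additive dimension term lies between $\log d$ and $d$. For fixed $d\ge2$, the coefficient of $\log\log(1/\epsilon)$ lies between order $\kappa$ and order $\kappa^2$. Our estimators also use the growth constant $\mu$, which the adaptive SA method of Liu et al. does not require.

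## Appendix A. Proof of Theorem 1

Let $T=\lceil\log_2(1/\epsilon)\rceil-2$. Then $2^{-T}>2\epsilon$ and $T\ge\frac23\log_2(1/\epsilon)$. Take $\mathcal W=[0,1]$, viewed as a segment in $\mathbb R^d$. The minimizer will be $x=\sum_{j\le T}x_j2^{-j}$, with $x_j\in\{0,1\}$.

**The losses.** With probability $1-3/\kappa$, the sample is blank and its loss is zero. Otherwise it is a string $z\in\{0,1,*\}^T$, obtained by erasing each digit of $x$ independently with probability $1/3$.

For a non-dyadic $t\in[0,1]$ with binary digits $t_j$, define
$$c_j=\tfrac32\,\mathbf 1[z_j=1-t_j],\qquad g(t,z)=\sum_{j=1}^T(2t_j-1)\,c_j\prod_{i<j}(1-c_i)+\prod_{i=1}^T(1-c_i).$$
Each factor $1-c_i$ is either $1$ or $-1/2$. If exactly $h$ of the $c_j$ are nonzero, then
$$|g(t,z)|\le\tfrac32\sum_{l=0}^{h-1}2^{-l}+2^{-h}\le3.$$
Hence $f(w,z)=\frac G3\int_0^wg(t,z)\,dt$ is piecewise linear and $G$-Lipschitz. It depends on $x$ only through $z$.

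Given a non-blank sample, the $c_j$ are independent with means $\mathbf 1[x_j\ne t_j]$. The conditional mean of $g(t,z)$ is therefore $2t_j-1$, where $j$ is the first index with $t_j\ne x_j$, or $1$ if there is no such index. In both cases it equals $\operatorname{sign}(t-x)$. Consequently
$$P(w)=\mu(|w-x|-x),$$
and Assumption 1 holds.

**The lower bound.** Draw the digits of $x$ uniformly. Let $M$ be the number of non-blank samples, and let $U$ be the number of digits that are never revealed. Given the data, $x$ is uniform on $2^U$ points that are more than $2\epsilon$ apart. Any learner therefore succeeds with conditional probability at most $2^{-U}$. Moreover,
$$\mathbb E[2^{-U}\mid M]=\big(1-\tfrac12 3^{-M}\big)^T\le\exp\big(-\tfrac T2 3^{-M}\big).$$

Suppose $n\le\frac\kappa6\log_3(T/2)$. Since $\mathbb EM=3n/\kappa$, Markov's inequality gives $M\le\log_3(T/2)$ with probability at least $1/2$. The success probability is then at most $\frac12+\frac1{2e}<\frac34$. ∎

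## Appendix B. Proof of Theorem 2

Let $r$ be the integer part in the statement, and assume $r\ge1$. Put $q=\lfloor r\kappa^2/2\rfloor\ge4r$. The exterior power $V=\Lambda^r(\mathbb R^q)$ has dimension
$$\binom qr\le(e\kappa^2/2)^r\le\kappa^{3r}\le d.$$
Embed it isometrically in $\mathbb R^d$, and let $\mathcal W$ be its unit ball.

Let $\iota_\phi:\Lambda^r\to\Lambda^{r-1}$ denote contraction with $\phi\in\mathbb R^q$. It is linear in $\phi$. On an orthonormal wedge basis, $\iota_{e_i}$ deletes the factor $e_i$, up to sign, and gives zero if that factor is absent. It follows that
$$\|\iota_\phi v\|\le\|\phi\|\|v\|,\qquad\sum_{i=1}^q\|\iota_{e_i}v\|^2=r\|v\|^2.$$

**The losses.** For a unit vector $x\in V$ and $\phi$ uniform on $\{\pm q^{-1/2}\}^q$, set
$$f(w,\phi)=G\|\iota_\phi(w-x)\|.$$
This loss is convex and $G$-Lipschitz, and it vanishes at $x$. The first moment of the norm of a Rademacher sum is at least $2^{-1/2}$ times its root mean square (Latała and Oleszkiewicz, 1994). Therefore
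$$P(w)\ge G\sqrt{r/(2q)}\,\|w-x\|\ge\mu\|w-x\|.$$

**The lower bound.** Draw $x$ uniformly from the unit sphere of $V$, and let $n\le q/2$. Write $E=\operatorname{span}(\phi_1,\dots,\phi_n)$. Every $\iota_{\phi_i}$ vanishes on $U=\Lambda^r(E^\perp)$, and
$$\frac{\dim U}{\dim V}\ge\binom{q-n}r\Big/\binom qr\ge\Big(\frac{q-n-r}q\Big)^r\ge4^{-r}.$$

For $0<t<1$, Dasgupta and Gupta (2003, Lemma 2.2) give
$$\Pr\Big(\|\Pi_Ux\|^2\le t\,\frac{\dim U}{\dim V}\Big)\le(te^{1-t})^{\dim U/2}.$$
Taking $t=1/16$, we obtain $\|\Pi_Ux\|>2^{-r-2}\ge\epsilon$ with probability at least $1-\sqrt e/4$.

Given the $\phi_i$, the reflection $x\mapsto x-2\Pi_Ux$ preserves both the law of $x$ and the observed functions. On the preceding event it moves $x$ by more than $2\epsilon$. Every learner therefore fails with probability at least $\frac12(1-\sqrt e/4)>\frac14$. Thus $N_0\ge(q+1)/2\ge r\kappa^2/4$. ∎

## Appendix C. Proof of Theorem 3

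### C.1 The one-pass routine and part (i)

**Lemma 1.** Fix $w\in\mathcal W$ and $r>0$. Using $m=O(\kappa^2)$ samples, one can compute $w'\in\mathcal W\cap B(w,r)$ such that, with probability at least $1-10^{-4}$, both of the following hold:

(a) if $D(w)\le r/4$, then $\|w'-w\|\le r/2$;

(b) if $\|w'-w\|\le r/2$, then $D(w')\le r/16$.

We call this computation a *probe*. A probe is *good* if (a) and (b) hold, and *short* if $\|w'-w\|\le r/2$.

*Proof.* Starting from $w$, run averaged projected stochastic subgradient descent on
$$\Psi(u)=P(u)+\tfrac\mu2\|u-w\|,\qquad u\in\mathcal W\cap B(w,r).$$

Because the losses may be nonconvex, we evaluate their gradients at perturbed points. At an iterate $u$, use $\tilde u=(1-h)u+h\zeta$, where $\zeta$ is uniform on $\mathcal W$ and $h=\min\{1,r/(8\sqrt m)\}$. Gradients are taken within the affine hull of $\mathcal W$.

By Rademacher's theorem, Fubini's theorem and dominated convergence, $\nabla f(\tilde u,z)$ exists almost surely and has conditional mean $\nabla P(\tilde u)$. Since $\|\tilde u-u\|\le2h$, convexity gives
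$$\langle\nabla P(\tilde u),u-v\rangle\ge P(u)-P(v)-4Gh\qquad\text{for all }v\in\mathcal W.$$
The stochastic subgradients of $\Psi$ have norm at most $3G/2$. With step size $2r/(3G\sqrt m)$, the usual regret bound yields
$$\mathbb E[\Psi(w')-\min\Psi]\le\frac{3Gr}{2\sqrt m}+4Gh\le\frac{2Gr}{\sqrt m}.$$
For a suitable $m=O(\kappa^2)$, Markov's inequality makes this gap at most $\mu r/32$ with the required probability. Assume that it is.

For (a), compare $w'$ with the optimal point nearest to $w$. This gives $\|w'-w\|\le D(w)+r/16\le r/2$.

For (b), move from $w'$ toward its nearest optimal point by $t=\min\{D(w'),r/2\}$. The new point is feasible. By convexity and (2), the move decreases $P$ by at least $\mu t$, and hence $\Psi$ by at least $\mu t/2$. Thus $t\le r/16$, which proves (b). ∎

Define $\mathrm{Pass}(y,s;S)$ as follows. Start with $(w,r)=(y,8s)$ and perform $b$ probes on successive batches of $S$. After a short probe, replace $(w,r)$ by $(w',r/2)$. After any other probe, replace it by $(w,2r)$. Return the final $w$. We regard the auxiliary randomness of the probes as part of $S$.

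**Lemma 2.** For fixed $y\in\mathcal W$ and $s>0$ with $D(y)\le s$,
$$\mathbb E\,D(\mathrm{Pass}(y,s;S))^2\le2^{-b}s^2.$$

*Proof.* Use the potential $\Phi=r^2\max\{1,8D(w)/r\}^4$. Initially $\Phi=64s^2$, and always $\Phi\ge64D(w)^2$. There are three cases for its next value $\Phi'$.

- If the probe is good and short, (b) gives $\Phi'=r^2/4\le\Phi/4$.
- If the probe is good and not short, (a) gives $D(w)>r/4$, so $\Phi'=\Phi/4$.
- If the probe is not good, then $\Phi'\le2500\Phi$. Indeed, doubling $r$ multiplies $\Phi$ by at most $4$. After a short probe, $D(w')\le D(w)+r/2$, so the maximum in $\Phi$ grows by a factor of at most $10$ while $r$ is halved.

Hence the conditional mean of $\Phi'$ is at most $(\frac14+2500\cdot10^{-4})\Phi=\Phi/2$. ∎

Part (i) follows from Markov's inequality with $s=2$ and $b=\lceil\log_2(4/(\epsilon^2\delta))\rceil$.

### C.2 Part (ii)

**Lemma 3.** Let $\eta,\delta\in(0,1/4]$. Run Algorithm 1 with
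$$\gamma=\frac\delta{4dJ},\qquad b=\Big\lceil\log_2\frac{4J}{\delta\eta^2\gamma^2}\Big\rceil.$$
With probability at least $1-\delta$, it returns either a point with $D\le\epsilon$, or distinct points $a,a'\in\mathcal W$ with $D(a),D(a')\le\eta\|a-a'\|$.

*Proof.* Let $\mathcal E$ be the event that some executed step $j$ has $D(y_j)\le s_j$ and $D(a_j)>\eta\gamma s_j$. Define $\mathcal E'$ in the same way with $a_j'$.

If the stopping rule is removed, the entire sequence $(y_j)$ is independent of $S'$. Lemma 2, Markov's inequality and a union bound therefore give
$$\Pr(\mathcal E')\le J2^{-b}/(\eta\gamma)^2\le\delta/4.$$

Now consider the mirror algorithm, whose update uses $a_j'$ in place of $a_j$. By the same argument, $\mathcal E$ has probability at most $\delta/4$ for the mirror algorithm.

Fix $S,S'$ and couple the two algorithms. While they have the same $y_j$, they compute the same pair $(a_j,a_j')$. Either both stop, or both project a uniform point from a ball of radius $s_j/4$, with centers at most $\gamma s_j$ apart. The intersection of these balls contains a ball of radius $(1-2\gamma)s_j/4$. The next iterates can therefore be made equal except with probability $1-(1-2\gamma)^d\le2d\gamma$. For the actual algorithm, this gives
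$$\Pr(\mathcal E)\le\delta/4+2dJ\gamma=3\delta/4.$$

Suppose neither event occurs. We have $D(y_0)\le s_0$, and projection onto $\mathcal W$ does not increase $D$. By induction,
$$D(y_{j+1})\le\eta\gamma s_j+s_j/4\le s_{j+1}$$
at every completed step. If a point is returned, then $D(y_J)\le\epsilon$. If a pair is returned at step $j$, both distances are at most $\eta\gamma s_j<\eta\|a_j-a_j'\|$. ∎

**Lemma 4.** Let $0<\beta\le1/100$. Suppose $a,a'\in\mathcal W$ satisfy $\ell=\|a-a'\|>0$ and $D(a),D(a')\le\beta^2\ell$. Let $H$ be their perpendicular bisector, and put
$$\mathcal W'=\mathcal W\cap H\cap B\big(\tfrac{a+a'}2,\beta\ell\big),\qquad\mathcal W_*'=\mathcal W_*\cap\mathcal W'.$$
Then $\mathcal W_*'$ is nonempty, $\dim\mathcal W_*'<\dim\mathcal W_*$, and
$$\operatorname{dist}(w,\mathcal W_*')\le(1+16\beta)D(w)\qquad\text{for all }w\in\mathcal W'.$$

*Proof.* Translate and rescale so that $a=v/2$ and $a'=-v/2$ for a unit vector $v$. Choose $x_\pm\in\mathcal W_*$ within $\beta^2$ of $\pm v/2$. The segment $[x_-,x_+]$ crosses $H=v^\perp$ at an optimal point $x_0$ with $\|x_0\|\le\beta^2$. Hence $\mathcal W_*'$ is nonempty. Its dimension is smaller because $\mathcal W_*\not\subset H$.

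Fix $w\in\mathcal W'$, let $x$ be its nearest optimal point, and write $\Delta=D(w)$. Since $\Delta\le\|w-x_0\|\le2\beta$, we have $\|x\|\le3\beta$. By symmetry, assume $0\le\langle x,v\rangle\le\Delta$.

The segment $[x,x_-]$ meets $H$ at an optimal point $x'=x+t(x_--x)$, where $t\le\Delta/(1/2-\beta^2)\le3\Delta$. Projecting this identity onto $H$ gives
$$\|x'-w\|\le\Delta+t(\beta^2+3\beta)\le(1+12\beta)\Delta.$$

If $\rho=\|x'\|\le\beta$, we are done. Otherwise set
$$t'=\frac{\rho-\beta}{\rho-\beta^2},\qquad x''=(1-t')x'+t'x_0.$$
Since $(1-t')\rho+t'\beta^2=\beta$, we have $x''\in\mathcal W_*'$. Let $p=\beta x'/\rho$ be the projection of $x'$ onto $B(0,\beta)$. Then $\|p-w\|\le\|x'-w\|$. Using $\rho-\beta\le\|x'-w\|$, we also have
$$\|x''-p\|\le2t'\beta^2\le3\beta\|x'-w\|.$$
Therefore $\|x''-w\|\le(1+3\beta)(1+12\beta)\Delta\le(1+16\beta)\Delta$. ∎

To prove (ii), take $\beta=1/(100d)$. Run successive phases on fresh samples, each with growth constant $\mu/2$, parameter $\eta=\beta^2$, and failure probability $\delta/(d+1)$. Whenever a pair is returned, replace the domain by $\mathcal W'$.

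As long as the phases succeed, Lemma 4 preserves the optimal value and lowers the dimension of the optimal set. The growth constant stays above $\mu(1+16\beta)^{-d}\ge\mu/2$. With probability at least $1-\delta$, one of the first $k+1$ phases therefore returns a point within $\epsilon$ of the original optimal set. Each phase uses $O(\kappa^2\log(d\log(1/\epsilon)/\delta))$ samples. ∎

### C.3 Part (iii)

Write $|A|$ for volume. We use two facts about a convex body $K\subset\mathbb R^d$.

- Every closed halfspace containing its centroid contains volume at least $|K|/e$ of $K$ (Grünbaum, 1960).
- Its difference body satisfies $|K-K|\le4^d|K|$ (Rogers and Shephard, 1957).

Let $K(\tau)=\mathcal W_*+B(0,\tau)$. Dilation about an optimal point shows that $|K(t\tau)|\le t^d|K(\tau)|$ for $t\ge1$.

**A membership test.** Fix $b$ independent batches, to be used for all tests. To test $w\in\mathbb R^d$ at scale $\tau$, let $\bar w=\Pi_{\mathcal W}w$ and run $b$ probes at $(\bar w,4\tau)$. Accept if $\|w-\bar w\|\le\tau$ and most probes are short.

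If $w\in K(\tau)$, then $\|w-\bar w\|\le\tau$ and every good probe is short. Conversely, if $\|w-\bar w\|\le\tau$ and some good probe is short, then $D(w)\le\tau+2\tau+\tau/4<4\tau$.

Say that the test *errs* if it rejects a point of $K(\tau)$ or accepts a point outside $K(4\tau)$. An error requires at least $b/2$ probes that are not good. At each fixed $(w,\tau)$, its probability is thus at most $2^b10^{-2b}=50^{-b}$.

**A good event.** Put $\tau_j=2^{1-j}$, $J=\lceil\log_2(8/\epsilon)\rceil$ and $\lambda=8^{-d-1}$. Define the deterministic sets
$$K_j=K(\tau_j),\qquad K_j^+=K(4\tau_j),\qquad U_j=2K_j^+-K_j^+.$$
The set $U_j$ lies in a translate of $2(K_j^+-K_j^+)$, so $|U_{j-1}|\le8^d|K_{j-1}^+|\le64^d|K_j|$.

Consider the event that, for every $1\le j\le J$, the test at scale $\tau_j$ errs on a subset of $U_{j-1}$ of volume at most $\lambda|K_j|/4$. By Fubini's theorem and Markov's inequality, it fails with probability at most $32J\cdot512^d\cdot50^{-b}$. This is at most $\delta$ for some $b=O(d+\log(J/\delta))$. Assume the event holds.

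**The estimator.** Start with $A_0=B(0,3)$. Let $M_j$ be the set of points of $A_{j-1}$ accepted at scale $\tau_j$. Form its floating body (cf. Bárány and Larman, 1988),
$$F_j=\{u:\ |M_j\cap H|\ge\lambda|M_j|\text{ for every closed halfspace }H\ni u\},$$
and set $A_j=2F_j-F_j$.

We show by induction that $K_j\subset A_j\subset U_j$. This holds for $j=0$. If it holds for $j-1$, then $M_j$ contains $K_j$ and is contained in $K_j^+$, up to a set of volume $\lambda|K_j|/4$. In particular,
$$\tfrac12|K_j|\le|M_j|\le2\cdot4^d|K_j|.$$

A point outside $K_j^+$ lies in a halfspace $H$ disjoint from $K_j^+$. For that halfspace, $|M_j\cap H|\le\lambda|K_j|/4<\lambda|M_j|$. Thus $F_j\subset K_j^+$ and $A_j\subset U_j$.

Next, let $o$ be the centroid of $K_j$, and let $v\in K_j$. The point $(v+o)/2$ is the centroid of $(v+K_j)/2\subset K_j$. Every closed halfspace $H$ containing it satisfies
$$|M_j\cap H|\ge\Big(\frac{2^{-d}}e-\frac\lambda4\Big)|K_j|\ge\frac{2^{-d}}4|K_j|\ge\lambda|M_j|.$$
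Hence $(v+o)/2\in F_j$, and taking $v=o$ gives $o\in F_j$. It follows that $v\in2F_j-F_j=A_j$, which completes the induction.

Finally, $F_J$ is nonempty and contained in $K(4\tau_J)\subset K(\epsilon)$. Return the projection of any of its points onto $\mathcal W$. The sample size is $O(b\kappa^2)$. ∎

## Appendix D. Proof of Theorem 5

**Reduction to a threshold.** Assume $\mathcal W$ is not a single point. Divide it into $M=\lceil2/\epsilon\rceil$ cells of equal length $h\le\epsilon$, with endpoints $w_0<\dots<w_M$. Let $x$ be the left endpoint of $\mathcal W_*$. The secant slope of $P$ is at most $-\mu$ on cells to the left of $x$, and is non-negative on cells to its right. At most one cell is of neither kind.

Draw $\zeta$ uniformly from $[\mu/4,3\mu/4]$. Set $g_M=1$ and
$$g_i(z)=\frac1{2G}\Big(\frac{f(w_{i+1},z)-f(w_i,z)}h+\zeta\Big)\in[-1,1],\qquad0\le i<M.$$
With probability at least $0.96$, every tilted slope of $P$ has magnitude at least $\mu/100$. Fix such a $\zeta$, and put $\nu=1/(200\kappa)$. There is then an index $i_*$ with $|w_{i_*}-x|\le h$ such that
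$$\mathbb Eg_i\le-\nu\quad(i<i_*),\qquad\mathbb Eg_i\ge\nu\quad(i\ge i_*).\tag{4}$$
It remains to identify $i_*$.

**An exponential inequality.** For measurable $g:[-1,2]\to[-1,1]$, define
$$u_g(t)=\mathrm{p.v.}\int_{-1}^1g(t+s)\,\frac{ds}s,\qquad t\in[0,1].$$
If a $2\pi$-periodic function is bounded by $1$, its conjugate function $\tilde g$ satisfies $\int_0^{2\pi}e^{|\tilde g|}\le C$ (Zygmund, 1959, Chapter VII, Theorem 2.11). Extend $g$ by zero to a full period. The kernels $1/s$ and $\frac12\cot(s/2)$ differ by a bounded function on $[-1,1]$, so $u_g=-\pi\tilde g+O(1)$. Hence
$$\int_0^1e^{u_g(t)/\pi}\,dt\le C_0\tag{5}$$
for an absolute constant $C_0\ge1$.

**The update.** Maintain a probability vector $q$ on $\{0,\dots,M\}$, initially uniform. Partition $[0,1]$ into consecutive intervals $I_i$ of lengths $q_i$. Given a fresh sample $z$, let $g$ equal $g_i(z)$ on $I_i$, equal $-1$ on $[-1,0)$, and equal $1$ on $(1,2]$. Update
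$$q_i'=\frac{\int_{I_i}e^{u_g/\pi}}{\int_0^1e^{u_g/\pi}}.$$

Write $I=I_{i_*}$ and $\ell=q_{i_*}$. For $t\in I$, split $u_g(t)$ according to whether $t+s\in I$. The part from inside $I$ integrates to zero over $t\in I$, by antisymmetry. By (4), the part from outside $I$ has expectation at least $2\nu\int_\ell^1ds/s=2\nu\log(1/\ell)$. Jensen's inequality on $I$ and (5) now give
$$\mathbb E\Big[\log\frac1{q_{i_*}'}\,\Big|\,q\Big]\le\Big(1-\frac{2\nu}\pi\Big)\log\frac1{q_{i_*}}+\log C_0.$$

After $\lceil\frac\pi{2\nu}\log\log(M+1)\rceil$ samples, we have $\mathbb E\log(1/q_{i_*})\le C_1\kappa$ for an absolute constant $C_1$. With probability at least $7/8$, the list
$$\mathcal L=\{i:\ q_i\ge e^{-8C_1\kappa}\}$$
contains $i_*$. It has at most $e^{8C_1\kappa}$ elements.

**The final search.** Draw $n_2$ fresh samples. Run binary search on $\mathcal L$, deciding whether $i_*\le i$ by the sign of the empirical mean of $g_i$. Given a list containing $i_*$, the correct search path is fixed and has $O(\kappa)$ queries. By (4) and Hoeffding's inequality, each is answered incorrectly with probability at most $e^{-n_2\nu^2/2}$.

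Thus $n_2=O(\kappa^2\log\kappa)$ makes the search fail with probability at most $1/16$. The total failure probability is at most $0.04+\frac18+\frac1{16}<\frac14$. ∎
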